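# Exact Minimax Constants For Jump-Preserving Curve Fitting In The Uniform Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Jump-preserving smoothers are known to converge at nearly the usual rate away from the jumps of a regression curve. In this article, the smallest attainable uniform error outside small neighborhoods of the jumps is determined up to a factor $1+o(1)$. The curve is piecewise Hölder with known order $\beta$ and known constant, and its slope is bounded if $\beta>1$. The jumps have unknown positions and arbitrary sizes. They are many bandwidths apart, and their number may grow within a known bound. We suggest a max-min combination of robust local fits, which assumes only that the errors are independent and centered with a known variance bound. Its error constant is a maximum of optimal recovery constants, and no estimator does better under Gaussian errors and a regular design. When the jumps are few and the neighborhoods are of slightly smaller order than the bandwidth, this constant equals the one for curves without jumps if and only if $\beta\le1$. For $\beta=2$ it is about 15% larger. For a fixed curve with bounded second derivative between its jumps, a version that needs no known bounds converges almost surely at rate $(\log n/n)^{2/5}$, uniformly outside $O(\log n/n)$ neighborhoods of the jumps.

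**Key Words:** Exact minimax constant; Finite variance; Jump-preserving curve fitting; Nonparametric regression; Optimal recovery; Strong consistency.

## 1 Introduction

Many regression curves are smooth apart from some abrupt changes in level. River flows (Cobb 1978) and sea-level pressures (Qiu 2003) are familiar examples. This article asks how accurately such a curve can be fitted at all points simultaneously when its jumps are unknown.

We observe

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $0=x_0<x_1<\dots<x_n<x_{n+1}=1$ are fixed, and the errors are independent with mean 0 and variances at most $\sigma^2$. Let $\Delta_n=\max_i(x_i-x_{i-1})$. For $\beta>0$, put $\ell=\lceil\beta\rceil-1$ and

$$[g]_J=\sup_{u,v\in J,\ u\ne v}\frac{|g^{(\ell)}(u)-g^{(\ell)}(v)|}{|u-v|^{\beta-\ell}}.$$

Given $L,B>0$, the class $\mathcal F_n$ consists of curves $f$ with break points $0=s_0<s_1<\dots<s_{m+1}=1$ such that

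- $m\le m_n$ and $s_{j+1}-s_j\ge\zeta_n$ for all $j$;
- on each piece $[s_j,s_{j+1})$, the last one closed, $[f]\le L$ and, if $\beta>1$, $|f'|\le B$.

The jump sizes $d_j=f(s_j)-f(s_j-)$ are unrestricted and may be zero.

Qiu (2003) fitted a line on each side of a point and kept the one with the smaller residual sum of squares. For a fixed, piecewise twice differentiable curve, his Theorem 3.3 gives the almost sure rate $o(n^{-2/5}\log n\log\log n)$. The convergence is uniform after strips of width of order $n^{-1/5}$ are removed at and near each jump. This leaves open the best rate, the best constant, and the size of the set that must be removed.

Choosing one side is wasteful at most points. On the other hand, a jump as small as the estimation error cannot be detected reliably, and it still distorts a two-sided fit. Our approach uses the fact that few points lie near a jump. At a typical point, a fit must withstand the largest noise among all windows in $[0,1]$. Near a jump, it need only withstand the largest noise among the windows near jumps. We build local fits with one confidence level for errors upward and another for errors downward, and combine them by a max-min rule.

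Theorem 3.1 bounds the uniform error of this procedure, given $\beta,L,\sigma,m_n$ and $\zeta_n$. Theorem 3.2 shows that the constant is optimal under Gaussian errors and a regular design. Theorem 3.3 returns to the setting of Qiu (2003). It improves the almost sure rate to $(\log n/n)^{2/5}$ and narrows the removed strips to $O(\log n/n)$, with no knowledge of $L$ or $\sigma$. Theorem 4.1 evaluates the loss of accuracy caused by a few unknown jumps.

Combinations of left, right and central fits go back to McDonald and Owen (1986) and Hall and Titterington (1992). Gijbels *et al.* (2007) added a central fit to Qiu's procedure to reduce its variance. The closest result on rates is that of Spokoiny (1998). For Gaussian errors, his adaptive windows perform essentially as if the jumps were known, outside intervals of order $\log n/n$. Chatterjee (2024) gave simultaneous pointwise bounds for minmax local polynomial fits under sub-Gaussian errors. These two methods are locally adaptive, which ours is not, but their bounds do not identify the minimax constant. For curves without jumps, the exact uniform constant is due to Korostelev (1993) for $\beta\le1$ and to Donoho (1994a), in white noise, for $\beta>1$. We know of no earlier exact uniform constant for curves with unknown jumps.

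Several tools are borrowed. The weights come from optimal recovery (Donoho 1994b). Combining pairwise estimators over a union of convex sets follows Cai and Low (2004) and, in max-min form, Juditsky and Nemirovski (2020). Our influence function is a two-level extension of that of Catoni (2012), and a limiting case of its key inequality appears in Delyon (2009). It is applied around a median-of-means pilot, as is done for a single mean (cf. Lugosi and Mendelson 2019; Gupta *et al.* 2023). Two-stage location of jumps is classical (Korostelev 1987; Müller and Song 1997). The lower bound uses a version of the support recovery threshold in Butucea *et al.* (2018).

Section 2 describes the procedure, and Section 3 states its properties. Section 4 evaluates the constant when jumps are few. Section 5 lists some limitations. Proofs are in the appendix.

## 2 The Max-Min Curve Fitting Procedure

Define the bandwidth and the rate by

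$$h_n=\left(\frac{\sigma^2\Delta_n\log n}{L^2}\right)^{1/(2\beta+1)},\qquad \psi_n=Lh_n^\beta,\qquad\text{so that }\ \psi_n^2h_n=\sigma^2\Delta_n\log n. \tag{2.1}$$

The user chooses an error probability $\alpha_n$ and a radius $r_n=\delta_nh_n$. We take $n$ large and often drop it as a subscript. Put

$$M=\lceil\log n\rceil,\quad K=\lceil M^2/r\rceil,\quad q=1/K,\quad r'=r-(\ell M+13)q,$$

$$H=\min(h\log n,\zeta_n/3),\quad \tau=\sigma/\log n,\quad \sigma_*^2=\sigma^2+4\tau^2.$$

The grid points are $z_k=kq$, and the cells are $I_k=[z_k,z_{k+1})$ for $0\le k<K$. The two confidence levels are determined by

$$\lambda_0^2=2\log(72K/\alpha_n),\qquad \lambda_1^2=2\log(120K_1/\alpha_n),\qquad K_1=(m_n+2)(2H/q+1).$$

**Step 1: pilot values.** Let $\nu=\lfloor(q/2\Delta)^{1/2}\rfloor$. Divide the first $\nu^2$ observations in $I_k$ into $\nu$ groups of size $\nu$. Let $P_k$ be a median of the group means, and let $p_k$ be a nearest multiple of $\tau$.

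**Step 2: local fits.** For a closed interval $J\subset[0,1]$ containing $z=z_k$, and for $\lambda>0$, let

$$\operatorname{bias}(w)=\sup_{[g]_J\le L}\Big|\sum_{x_i\in J}w_ig(x_i)-g(z)\Big|,\qquad \Omega(J,z,\lambda)=\min_w\{\operatorname{bias}(w)+\lambda\sigma_*\|w\|\},$$

where $\|\cdot\|$ is the Euclidean norm. A linear fit with these weights would be too sensitive to large errors. For instance, with tail index $p\in(2,5/2)$, the largest error moves a fit of bandwidth $n^{-1/5}$ by order $n^{1/p-4/5}\gg n^{-2/5}$. For $a,b>0$ we therefore introduce

$$\phi_{a,b}(u)=\frac1a\log\Big\{1+au+\frac{a(2a+b)}6u^2\Big\}.$$

Let $w$ be the minimizer for $\lambda=(a+b)/2$, let $v=\sigma_*\|w\|$, and define

$$T(J,z;a,b)=p_k+v\Big\{\sum_{x_i\in J}\phi_{a,b}\Big(\frac{w_i(y_i-p_k)}{v}\Big)-\frac{a-b}3\Big\}. \tag{2.2}$$

The level $a$ controls errors upward and $b$ controls errors downward. If $J\not\subset[0,1]$, set $T=0$.

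**Step 3: the max-min rule.** At a grid point $z$, consider the windows

$$J_0=[z-H,z+H],\qquad J_-=[z-H,z+r'],\qquad J_+=[z-r',z+H].$$

With $\lambda_-=\lambda_+=\lambda_1$, define

$$\widehat\theta(z)=\max_{t\in\{0,-,+\}}\ \min_{t'\in\{0,-,+\}}T_{tt'},\qquad T_{tt'}=T(J_t\cap J_{t'},z;\lambda_{t'},\lambda_t). \tag{2.3}$$

If $J_t$ contains no break point, then every entry in row $t$ and column $t$ is a valid fit. These entries bound $\widehat\theta(z)$ from below and above, so we never have to decide which window is free of jumps. We also need the one-sided fits

$$U_+(z)=T([z,z+H],z;\lambda_1,\lambda_1),\qquad U_-(z)=T([z-H,z],z;\lambda_1,\lambda_1).$$

**Step 4: locating large jumps.** Flag $k\in\{2,\dots,K-3\}$ if $|P_{k+1}-P_{k-1}|>\tau/2$. Keep a flagged $k$ if neither $k-1$ nor $k-2$ is flagged. For each kept $k$, put

$$\widehat d=P_{k+2}-P_{k-2},\qquad \bar p=\frac{P_{k+2}+P_{k-2}}2,\qquad Z_i=\phi_{1,1}\Big(\frac{\widehat d\,(y_i-\bar p)}{2\sigma^2+\widehat d^{\,2}}\Big).$$

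Let $\widehat s$ minimize $\sum_{z_{k-1}\le x_i<s}Z_i$ over the candidates $s$, which are $z_{k+2}$ and the design points in $[z_{k-1},z_{k+2})$. Let $\widehat S$ consist of these minimizers together with 0 and 1.

**Step 5: the fitted curve.** The right nodes of $x$ are $z+jMq$, $0\le j\le\ell$, where $z$ is the first grid point with $z\ge x+5q$. The left nodes are defined symmetrically. Let $\widehat s$ be a nearest point of $\widehat S$ to $x$. Then $\widehat f(x)$ is the value at $x$ of the polynomial of degree at most $\ell$ that interpolates

- $\widehat\theta$ at the right nodes, if $|x-\widehat s|\ge r-3q$;
- $U_+$ at the right nodes, if $\widehat s\le x<\widehat s+r-3q$ and $\widehat s\neq1$;
- $U_-$ at the left nodes, otherwise.

## 3 Exact Minimax Error And Strong Consistency

We use the following conditions.

**(C1)** The errors are as in (1.1), and $\Delta_n=O(1/n)$.

**(C2)** $m_n\ge1$, $\log m_n/\log n\to\gamma$, $\zeta_n/h_n\to\infty$ and $m_n\zeta_n\to0$. Also $0<\alpha_n\le1/2$ and $\log(1/\alpha_n)/\log n\to\kappa<\infty$.

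**(C3)** $\delta_n\to\delta\in[0,\infty)$. If $\delta=0$, then $\log(m_n/\alpha_n)+\log\log n=o(\delta_n\log n)$.

Condition (C2) implies $\gamma\le1/(2\beta+1)$, and $\delta=0$ requires $\gamma=\kappa=0$.

Call the jump at $s_j$ *large* if $|d_j|\ge\sigma/\log n$. For $1\le j\le m$, put

$$e_j=6\Delta_n(1+2\sigma^2/d_j^2)\log(24m_n/\alpha_n)$$

if the jump is large, and $e_j=r_n$ otherwise. The error is measured on the sets

$$D=\{x\in[0,1]:|x-s_j|\ge r_n,\ 0\le j\le m+1\},$$

$$D^*=\{x\in[0,1]:|x-s_j|\ge e_j,\ 1\le j\le m\}.$$

Both depend on $f$, and $D\subset D^*$ for large $n$. The set $D^*$ includes the boundary regions of $[0,1]$. We write $\|g\|_D=\sup_D|g|$.

For a closed interval $J\ni0$, define the optimal recovery constant

$$\omega(J,\rho)=\sup\Big\{g(0):[g]_J\le1,\ \int_Jg^2\le\rho^2\Big\},\qquad \omega(J,0)=0.$$

With $\rho_0=\{2\kappa+2/(2\beta+1)\}^{1/2}$ and $\rho_1=(2\kappa+2\gamma)^{1/2}\le\rho_0$, put

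$$A=\max\Big\{\omega(\mathbb R,\rho_0),\ \ \omega\Big([-\delta,\infty),\frac{\rho_0+\rho_1}2\Big),\ \ \omega([-\delta,\delta],\rho_1)\Big\}, \tag{3.1}$$

$$A^*=\max\{A,\ \omega([0,\infty),\rho_1)\}. \tag{3.2}$$

**Theorem 3.1** Suppose that (C1)–(C3) hold, and let $\eta>0$. There is an $n_0$, not depending on $f$ or on the error distributions, such that for $n\ge n_0$ and $f\in\mathcal F_n$ the following hold together with probability at least $1-\alpha_n$:

(i) $\|\widehat f-f\|_D\le(A+\eta)\psi_n$;

(ii) $\|\widehat f-f\|_{D^*}\le(A^*+\eta)\psi_n$;

(iii) if the jump at $s_j$ is large and $|x-s_j|<e_j$, then $\widehat f(x)$ is within $(A^*+\eta)\psi_n$ of $f(s_j-)$ or of $f(s_j)$.

Part (iii) says that a large jump may be displaced slightly but is not blurred. For the converse we need the largest design gap to be typical somewhere.

**(C4)** For every $\eta>0$ there is a fixed closed interval in $(0,1)$, of positive length, in which consecutive design points are at least $(1-\eta)\Delta_n$ apart for all large $n$.

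This holds for $x_i=i/(n+1)$, and for the corresponding quantiles of any continuous positive density on $[0,1]$.

**Theorem 3.2** Suppose that (C1)–(C4) hold and that the errors are $N(0,\sigma^2)$. For every $c<A$ and all large $n$, every estimator $\widetilde f$ satisfies

$$\sup_{f\in\mathcal F_n}P_f\big(\|\widetilde f-f\|_D>c\psi_n\big)>\alpha_n.$$

The same holds with $D^*$ and $A^*$ in place of $D$ and $A$.

Thus the minimax $(1-\alpha_n)$-quantiles of the two errors are $(A+o(1))\psi_n$ and $(A^*+o(1))\psi_n$, and one procedure attains both. The three terms of (3.1) arise from confusing two smooth curves, a smooth curve with a broken one, and two curves broken on opposite sides of a point. The extra term in (3.2) arises from fitting next to a large jump. If $\gamma+\kappa>0$, the order of $e_j$ for jumps of fixed size cannot be reduced either; see the end of Appendix B.

The next result concerns a fixed curve and uses no knowledge of $L$, $\sigma$ or $m$.

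**Theorem 3.3** Suppose that $\epsilon_1,\epsilon_2,\dots$ are i.i.d. with mean 0 and finite variance, and that $\Delta_n=O(1/n)$. Let $f$ be right-continuous, with finitely many jumps in $(0,1)$ and a bounded second derivative between them. Apply the procedure with

$$\beta=2,\quad L=\delta_n=1,\quad m_n=\lceil\log n\rceil,\quad\zeta_n=(\log n)^{-2},\quad\alpha_n=n^{-2},\quad\sigma=1+\lceil\widehat\sigma\rceil,$$

where $\widehat\sigma^2=(2n)^{-1}\sum_{i<n}(y_{i+1}-y_i)^2$. There are constants $C_1,C_2$ such that, almost surely, for all large $n$,

$$|\widehat f(x)-f(x)|\le C_1(\log n/n)^{2/5}$$

at every $x\in[0,1]$ whose distance from the jumps is at least $C_2\log n/n$. At every other $x$, the fit is within the same bound of a one-sided limit of $f$ at the nearby jump.

## 4 The Cost Of Unknown Jumps

We now take $\gamma=\kappa=\delta=0$. An example is a bounded number of jumps, a fixed error probability, and $r_n=h_n/\sqrt{\log n}$. The benchmark is the Korostelev–Donoho constant for curves without jumps, $A_0=\omega(\mathbb R,\rho_0)$. Let

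$$V=\inf\Big\{\int_{\mathbb R}g^2:g(0)=1,\ [g]_{\mathbb R}\le1\Big\},$$

and let $V_+$ be the same infimum with $[0,\infty)$ in place of $\mathbb R$.

**Theorem 4.1** If $\gamma=\kappa=\delta=0$, then

$$A=A^*=A_0\max\Big\{1,\frac{V}{4V_+}\Big\}^{\beta/(2\beta+1)}. \tag{4.1}$$

Moreover, $A=A_0$ if $\beta\le1$, and $A>A_0$ for every $\beta>1$.

For $\beta=2$, Zhao (1997, Theorem 3) found $V/2\approx0.76402$, and Gao (2018, Theorem 3) found $V_+\approx0.26672$. These values give

$$A_0\approx0.585,\qquad A\approx0.675,\qquad A/A_0\approx1.15.$$

With equally spaced design points, the minimax error for piecewise twice differentiable curves is therefore asymptotically about

$$0.675\,L^{1/5}(\sigma^2\log n/n)^{2/5}.$$

The proof of Theorem 3.2 shows that the increase over $A_0$ is already forced by a single possible jump of size of order $\psi_n$.

## 5 Concluding Remarks

We have found the exact uniform error constant for piecewise Hölder curves with well separated jumps, and a procedure that attains it under a variance bound alone. Three matters remain open. First, the exact constant is attained with $\beta,L,\sigma,m_n$ and $\zeta_n$ given. Theorem 3.3 dispenses with such bounds only at the level of rates, and we do not adapt to $\beta$. Second, jumps within a few bandwidths of each other or of the boundary are excluded. Third, the results are asymptotic. The procedure was designed for the proofs, and its performance in small samples has not been studied.

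## Appendix

Below, $C$ denotes constants that do not depend on $n$ or on $f\in\mathcal F_n$. Put $\beta_0=\min(\beta,1)$. Within a piece, $|f(u)-f(v)|\le B'|u-v|^{\beta_0}$, where $B'=\max(B,L)$. Continuing a function beyond an end of its interval by its Taylor polynomial of degree $\ell$ does not increase $[\,\cdot\,]$.

## A Proof of Theorem 3.1

By (C3), $\delta_n\ge1/\log n$ for large $n$. Hence $K=n^{1/(2\beta+1)+o(1)}$, $H/q=O(\log^4n)$ and $r'/r\to1$. It follows that

$$\frac{\lambda_0}{\sqrt{\log n}}\to\rho_0,\qquad \lambda_1^2=2\log(m_n/\alpha_n)+O(\log\log n),\qquad\frac{\lambda_1}{\sqrt{\log n}}\to\rho_1. \tag{A.1}$$

**Lemma A.1** Let $U$ be a closed interval of length $u$, cut by points $t_i$ into parts of length at most $\Delta\le u/(4\ell+2)$. Let $W^2$ be either $(\Delta/u)\sum_ig(t_i)^2$ or $u^{-1}\int_Ug^2$. Then, with $C$ depending only on $\beta$,

$$\sup_U|g^{(j)}|\le Cu^{-j}(W+u^\beta[g]_U),\qquad0\le j\le\ell.$$

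*Proof.* Divide $U$ into $2\ell+1$ equal intervals. Each contains at least $u/\{(4\ell+2)\Delta\}$ of the $t_i$. So, for either choice of $W$, each contains a point where $|g|\le CW$. Taking alternate intervals gives $\ell+1$ such points, at least $u/(2\ell+1)$ apart.

The Taylor polynomial $\pi$ of $g$ at an end of $U$ satisfies $|g^{(j)}-\pi^{(j)}|\le u^{\beta-j}[g]_U$. Lagrange's formula for $\pi$ at the chosen points completes the proof. ∎

**Lemma A.2** Let $z_n\in J_n\subset[0,1]$. Suppose that the endpoints of $(J_n-z_n)/h$ converge to those of a closed interval $J$ of positive, possibly infinite, length. If $\lambda/\sqrt{\log n}\to\rho$, then

$$\limsup\Omega(J_n,z_n,\lambda)/\psi\le\omega(J,\rho).$$

Also, if $\delta=0$, then $\Omega([z-r',z+r'],z,\lambda_1)=o(\psi)$ uniformly in $z$.

*Proof.* Let $g^\circ$ be the vector of values of $g$ at the design points in $J_n$, and put

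$$\Gamma(\mathbf u)=\sup\{g(z_n):[g]_{J_n}\le L,\ \|g^\circ-\mathbf u\|\le\lambda\sigma_*\}.$$

This function is concave. It is less than $+\infty$ by Lemma A.1, and it is nonnegative near 0. So it has a supergradient $w$ at 0. If $[g]_{J_n}\le L$ and $\|\mathbf u\|\le\lambda\sigma_*$, then

$$g(z_n)\le\Gamma(g^\circ+\mathbf u)\le\Gamma(0)+\langle w,g^\circ+\mathbf u\rangle.$$

Minimizing over $\mathbf u$, and applying the result to $\pm g$, gives $\operatorname{bias}(w)+\lambda\sigma_*\|w\|\le\Gamma(0)$. Thus $\Omega\le\Gamma(0)$. The minimum defining $\Omega$ is attained, since its objective is lower semicontinuous and coercive.

Choose $g_n$ attaining $\Gamma(0)$ within $o(\psi)$. Put $G_n(t)=g_n(z_n+ht)/\psi$, continued to $\mathbb R$ by Taylor polynomials, and put $t_i=(x_i-z_n)/h$. By (2.1),

$$[G_n]_{\mathbb R}\le1,\qquad\frac\Delta h\sum_{x_i\in J_n}G_n(t_i)^2\le\rho^2+o(1).$$

Lemma A.1 bounds the derivatives of $G_n$ on a fixed interval inside $J$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly, with $\ell$ derivatives, to some $G$ with $[G]_{\mathbb R}\le1$. The gaps between the $t_i$ are at most $\Delta/h\to0$. Riemann sums on compact intervals inside $J$ therefore give $\int_JG^2\le\rho^2$. Hence $G(0)\le\omega(J,\rho)$, which proves the first claim.

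For the second claim, Lemma A.1, (A.1) and (C3) give

$$\Gamma(0)\le C\{Lr^\beta+\lambda_1\sigma_*(\Delta/r)^{1/2}\}\le C\psi\{\delta_n^\beta+\lambda_1(\delta_n\log n)^{-1/2}\}=o(\psi).\qquad∎$$

We next control the pilots. By Chebyshev's inequality, the mean error in a group exceeds $2\sigma\nu^{-1/2}$ in absolute value with probability at most $1/4$. Let $\mathcal A$ be the event that

$$\inf_{I_k}f-2\sigma\nu^{-1/2}\le P_k\le\sup_{I_k}f+2\sigma\nu^{-1/2}\quad\text{for all }k.$$

Since $\nu=n^{\beta/(2\beta+1)+o(1)}$, Hoeffding's inequality gives $P(\mathcal A^c)\le Ke^{-\nu/8}\le\alpha_n/4$ for large $n$. Put $\varepsilon_n=2\sigma\nu^{-1/2}+B'(5q)^{\beta_0}=o(\tau)$.

**Lemma A.3** Let $z=z_k$, let $J\subset[z-H,z+H]$ be a window used in Step 3, and suppose that $J\cup I_k$ lies in one piece. Write $T=T(J,z;a,b)$ and $\Omega=\Omega(J,z,(a+b)/2)$. For large $n$,

$$P(\mathcal A,\ T>f(z)+\Omega)\le3e^{-a^2/2},\qquad P(\mathcal A,\ T<f(z)-\Omega)\le3e^{-b^2/2}.$$

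*Proof.* The quadratics

$$Q_1(u)=1+au+\frac{a(2a+b)}6u^2,\qquad Q_2(u)=1-bu+\frac{b(a+2b)}6u^2$$

have negative discriminants, so they are positive. Direct calculation gives

$$\frac d{du}\Big\{\frac{\log Q_1}a+\frac{\log Q_2}b\Big\}=\frac{(a+b)(2a+b)(a+2b)\,u^3}{18\,Q_1Q_2}.$$

The expression in braces therefore has minimum 0 at $u=0$. Consequently

$$e^{a\phi_{a,b}}=Q_1,\qquad e^{-b\phi_{a,b}}\le Q_2. \tag{A.2}$$

On $\mathcal A$, the value $p_k$ is one of at most three multiples $p$ of $\tau$ with $|p-f(z)|\le\tau$. Fix such a $p$, use it in place of $p_k$ in (2.2), and put $u_i=w_i(y_i-p)/v$. On $J$ we have $|f-p|\le\tau+B'H^{\beta_0}\le2\tau$, so $\sum Eu_i^2\le1$.

Let $\mu=\sum Eu_i$ and $\Sigma=\sum\phi_{a,b}(u_i)$. By independence and (A.2),

$$Ee^{a\Sigma}\le e^{a\mu+a(2a+b)/6},\qquad Ee^{-b\Sigma}\le e^{-b\mu+b(a+2b)/6}.$$

Markov's inequality now gives

$$P\Big(\Sigma-\mu-\frac{a-b}3>\frac{a+b}2\Big)\le e^{-a^2/2},\qquad P\Big(\Sigma-\mu-\frac{a-b}3<-\frac{a+b}2\Big)\le e^{-b^2/2}.$$

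A finite bias forces $\sum w_i=1$. Thus $p+v\mu=\sum w_if(x_i)$, which is within $\operatorname{bias}(w)$ of $f(z)$. Summing over the three values of $p$ proves the lemma. ∎

**Lemma A.4** For large $n$, on $\mathcal A$, each point of $\widehat S\setminus\{0,1\}$ lies within $3q$ of an interior break point. No two correspond to the same break point, and every large jump is represented. Outside a further event of probability at most $\alpha_n/4$, every large jump satisfies $|\widehat s-s_j|<e_j$.

*Proof.* On $\mathcal A$, if $[z_{k-1},z_{k+2})$ contains no break point, then $|P_{k+1}-P_{k-1}|\le2\varepsilon_n$ and $k$ is not flagged. If $s_j\in I_k$ is large, this difference is at least $\tau-2\varepsilon_n$ and $k$ is flagged. So the flags belonging to one break point are among three consecutive indices, and only the first is kept. Since $\zeta_n/q\to\infty$, the first assertions follow.

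Fix a large jump and one of the three $k$ with $s_j\in[z_{k-1},z_{k+2})$. Define $\widehat s$ as in Step 4, whether or not $k$ is kept. Condition on $P_{k-2}$ and $P_{k+2}$, which are independent of the observations in the three middle cells. We may assume that they are within $\varepsilon_n$ of $f(s_j-)$ and $f(s_j)$ respectively, as they are on $\mathcal A$.

Put $\chi=d_j^2/(2\sigma^2+d_j^2)$, and let $u_i$ be the argument of $\phi_{1,1}$ in $Z_i$. Since $\varepsilon_n=o(|d_j|)$ uniformly,

$$Eu_i=\pm\{1/2+o(1)\}\chi,\qquad Eu_i^2\le\{1/2+o(1)\}\chi,$$

with the plus sign exactly when $x_i\ge s_j$. By (A.2), for large $n$,

$$Ee^{-Z_i}\le e^{-\chi/5}\quad(x_i\ge s_j),\qquad Ee^{Z_i}\le e^{-\chi/5}\quad(x_i<s_j).$$

Let $s^*$ be the first candidate with $s^*\ge s_j$, so that $s^*-s_j\le\Delta$. Put $N=\lceil5\chi^{-1}\log(24m_n/\alpha_n)\rceil$.

If $[s^*,\widehat s)$ contains at least $N$ design points, then a sum of at least $N$ consecutive $Z_i$ starting at $s^*$ is nonpositive. The products of the factors $e^{-Z_i+\chi/5}$ form a nonnegative supermartingale. By its maximal inequality, this event has probability at most $e^{-N\chi/5}$. The same bound holds for $[\widehat s,s^*)$, using sums taken leftward.

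Outside these two events, $|\widehat s-s_j|\le N\Delta<e_j$. The union over jumps, indices and sides has probability at most $6m_ne^{-N\chi/5}\le\alpha_n/4$, where the bound is applied to each jump with its own $N$ and $\chi$. ∎

We now prove the theorem. Let $S=\{s_0,\dots,s_{m+1}\}$, and let $z$ be a grid point at distance greater than $r'$ from $S$. If the distance exceeds $H$, put $t=0$. Otherwise exactly one point of $S$ is within $H$ of $z$. Put $t=+$ if it is to the left of $z$, and $t=-$ if it is to the right. In each case $J_t$ lies in one piece, and (2.3) gives

$$\min_{t'}T_{tt'}\le\widehat\theta(z)\le\max_{t'}T_{t't}. \tag{A.3}$$

The entries on the left have lower level $\lambda_t$, and those on the right have upper level $\lambda_t$.

Up to reflection, their rescaled windows converge to $\mathbb R$, $[-\delta,\infty)$ or $[-\delta,\delta]$. Their mean levels, divided by $\sqrt{\log n}$, converge respectively to $\rho_0$, to at most $(\rho_0+\rho_1)/2$, and to $\rho_1$. Lemma A.2 applies along every sequence of grid points. So all the corresponding values of $\Omega$ are at most $(A+o(1))\psi$, uniformly in $z$. By Lemma A.3 and (A.3),

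$$|\widehat\theta(z)-f(z)|\le(A+o(1))\psi \tag{A.4}$$

on $\mathcal A$, except with probability $18e^{-\lambda_t^2/2}$.

Next let $z=z_k$ be within $H$ of $S$. For each of $U_\pm(z)$ whose window lies in one piece together with $I_k$, the same lemmas give

$$|U_\pm(z)-f(z)|\le(A^*+o(1))\psi \tag{A.5}$$

on $\mathcal A$, except with probability $6e^{-\lambda_1^2/2}$. At most $K_1$ grid points are within $H$ of $S$. The total exceptional probability in (A.4) and (A.5) is therefore at most

$$18Ke^{-\lambda_0^2/2}+30K_1e^{-\lambda_1^2/2}=\alpha_n/2.$$

Hence $\mathcal A$, (A.4), (A.5) and the conclusions of Lemma A.4 hold together with probability at least $1-\alpha_n$. We work on this event.

In Step 5, $x$ is within $6q$ of its first node, and the nodes are $Mq$ apart. The absolute values of the Lagrange coefficients at $x$ thus sum to $1+O(1/M)$. Suppose that all nodes lie in one piece, with errors at most $R=O(\psi)$. Let $\bar f$ be that piece, continued by Taylor polynomials. Since interpolation reproduces polynomials of degree $\ell$ and $Mq\le r/M$,

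$$|\widehat f(x)-\bar f(x)|\le\{1+O(1/M)\}R+CL(Mq)^\beta=R+o(\psi). \tag{A.6}$$

If $x\in D$, the first case of Step 5 applies. Whenever that case applies to a point $x\in D^*$, the distance from $x$ to $S$ is at least $r-6q$. The nodes are within $(\ell M+6)q$ of $x$. So they lie in the piece containing $x$, at distance greater than $r'$ from $S$. Now (A.4) and (A.6) give the error bound $(A+o(1))\psi$. This proves (i).

In the other two cases, let $s_j$ correspond to $\widehat s$. The nodes lie on one side of $s_j$, at distances between $2q$ and $H$ from it. Their windows point away from $s_j$, so (A.5) and (A.6) apply.

If $x\in D^*$, then $|x-s_j|<r$ shows that $s_j$ is an endpoint or a large jump. For a large jump, $|x-s_j|\ge e_j>|\widehat s-s_j|$. In either situation $x$ lies in the same piece as the nodes, so $\bar f(x)=f(x)$. This proves (ii).

Finally, suppose that $s_j$ is large and $|x-s_j|<e_j$. Since $e_j=O(\log^3n/n)$, one of the last two cases of Step 5 applies. Apply Lemma A.1 to $\bar f-\bar f(s_j)$ on an adjacent interval of length $h$ inside the piece. It gives $|\bar f^{(i)}(s_j)|\le Ch^{\beta_0-i}$ for $1\le i\le\ell$. Therefore

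$$|\bar f(x)-\bar f(s_j)|\le Ce_j^{\beta_0}=o(\psi).$$

Since $\bar f(s_j)$ is $f(s_j-)$ or $f(s_j)$, part (iii) follows from (A.6). ∎

## B Proof of Theorem 3.2

**Lemma B.1** Let $J\ni0$ be a closed interval of positive length, and let $0<c<\omega(J,\rho)$. There is a compactly supported $g$ with $[g]_{\mathbb R}\le1$, $g(0)>c$ and $\int_Jg^2<\rho^2$.

*Proof.* Take $G$ admissible for $\omega(J,\rho)$ with $G(0)>c$, and continue it by Taylor polynomials. By Lemma A.1, its derivatives up to order $\ell$ are bounded on $J$. Hence $G^{(\ell)}$ is bounded on $\mathbb R$, and $|G^{(j)}|\le CR^{\ell-j}$ on $[-R,R]$ for $R\ge1$.

Let $\vartheta$ be smooth and supported in $[-1,1]$, with $0\le\vartheta\le1$ and $\vartheta(0)=1$. Put $\vartheta_R=\vartheta(\cdot/R)$. In Leibniz's formula for $(G\vartheta_R)^{(\ell)}$, the term $G^{(\ell)}\vartheta_R$ has $(\beta-\ell)$-Hölder constant at most $1+O(R^{\ell-\beta})$. Every other term is $O(1)$ with derivative $O(1/R)$, so its Hölder constant is $O(R^{\ell-\beta})$. Take $R$ large, and multiply $G\vartheta_R$ by a suitable constant slightly below 1. ∎

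**Lemma B.2** Let $k=k_n$ and $N=N_n$ be positive integers such that

$$\frac{2\log(kN/\alpha_n)}{\log n}\to a^2,\qquad\frac{2\log(k/\alpha_n)}{\log n}\to b^2,\qquad a>0,\ b\ge0.$$

Let $\xi$ be a $k\times N$ zero-one matrix with at most one 1 in each row. We observe independent $Y_{ij}\sim N(\mu_{ij}\xi_{ij},1)$, where the $\mu_{ij}\in[0,c'\sqrt{\log n}]$ are known and $c'<a+b$. For large $n$, every possibly randomized estimator satisfies $\max_\xi P(\widehat\xi\ne\xi)>\alpha_n$.

*Proof.* Smaller means can be simulated from larger ones by rescaling and adding noise. So we may take all $\mu_{ij}$ equal to $\mu=(1-\eta)(a+b)\sqrt{\log n}$, with $\eta>0$ as small as we wish.

Under a prior with i.i.d. rows, the Bayes probability of success is $(1-\pi)^k$, where $\pi$ is the Bayes error for one row. It suffices to show that $\pi\to1$ or that $k\pi/\alpha_n\to\infty$, because $1-e^{-2\alpha_n}>\alpha_n$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

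If $b=0$, place the 1 uniformly in the row. The Bayes rule selects the largest observation. The largest of the other $N-1$ observations is $(a+o_P(1))\sqrt{\log n}$, so $\pi\to1$.

If $a=b$, let the first entry be 0 or 1 with equal probabilities, and let the others be 0. Then $\pi=\Phi(-\mu/2)=n^{-(1-\eta)^2b^2/2+o(1)}$, so $k\pi/\alpha_n\to\infty$.

If $a>b>0$, let the row be zero with probability $1/2$, and otherwise place the 1 uniformly. Put $u=(1-\eta)a\sqrt{\log n}$, with $\eta$ so small that $(1-\eta)^2a^2>a^2-b^2$. Then $\Phi(u)^{N-1}\to1$. The events that the $j$th observation lies in $[u,u+1]$ and all others are below $u$ are disjoint. On the $j$th event, any decision is wrong for the zero row or for the row with its 1 in position $j$. Hence

$$\pi\ge\frac12\Phi(u)^{N-1}\int_u^{u+1}\min\{N\varphi(y),\varphi(y-\mu)\}\,dy.$$

After multiplication by $k/\alpha_n$, the two terms in the minimum are $n^{a^2\eta(2-\eta)/2+o(1)}$ and $n^{b^2\eta(2-\eta)/2+o(1)}$. Both diverge. ∎

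To prove the theorem, take $c>0$ smaller than a term $\omega(J,\rho)$ of (3.1) or (3.2). Take $g$ from Lemma B.1, and choose $\eta$ with $\int_Jg^2<(1-\eta)\rho^2$. Let $I$ be the interval supplied by (C4). Choose $R>\delta+1$ such that $g$ is supported in $[-R/2,R/2]$ and $R^{\beta-\ell}\ge2\sup|g^{(\ell)}|$. Write $g_z(x)=\psi g((x-z)/h)$.

Divide $I$ into $2k$ equal intervals and call every second one a block. In each block place $N$ sites $z$ such that the intervals $[z-Rh,z+Rh]$ are disjoint and lie inside the block. By the choice of $R$, every sum $\sum_z\pm g_z$ has seminorm at most $L$. If $\beta>1$, its derivative is $O(\psi/h)=o(1)$.

For $\xi$ as in Lemma B.2, with rows indexing blocks, let $f_\xi=\sum_zF_{z,\xi_z}$. The components are as follows, where $g_z^{(s)}$ equals $g_z$ to the left of $s$ and $-g_z$ from $s$ onward.

| $J$ | $k$ | $N$ | $F_{z,0}$ | $F_{z,1}$ | $(a,b)$ |
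|---|---|---|---|---|---|
| $\mathbb R$ | $\asymp1/h$ | $1$ | $-g_z$ | $g_z$ | $(\rho_0,\rho_0)$ |
| $[-\delta,\infty)$ | $m_n$ | $\asymp1/(m_nh)$ | $-g_z$ | $-g_z^{(z-r)}$ | $(\rho_0,\rho_1)$ |
| $[-\delta,\delta]$ | $m_n$ | $1$ | $g_z^{(z-r)}$ | $g_z^{(z+r)}$ | $(\rho_1,\rho_1)$ |
| $[0,\infty)$ | $m_n$ | $1$ | $-g_z1_{[z,\infty)}$ | $g_z1_{[z,\infty)}$ | $(\rho_1,\rho_1)$ |

The last row is used for the extra term in (3.2). In that row, we add to every $f_\xi$ the same step function, with a unit jump at each site.

In the first row there are no interior break points. In the other rows there is at most one per block, and the gaps between blocks exceed $\zeta_n$ because $m_n\zeta_n\to0$. Thus $f_\xi\in\mathcal F_n$ in all cases.

In the first three rows, every site belongs to $D\subset D^*$ for every $\xi$. The two possible values of $f_\xi$ at a site differ by $2\psi g(0)>2c\psi$. In the last row all jumps are large, and $z+\Delta\log^2n$ belongs to $D^*$. The two possible values there also differ by more than $2c\psi$ for large $n$. So an estimator with uniform error at most $c\psi$ determines $\xi$.

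The differences $F_{z,1}-F_{z,0}$ have disjoint supports. Each equals $2g_z$ on an interval whose rescaled version converges to $J$, and vanishes elsewhere. By sufficiency, the experiment reduces to that of Lemma B.2. By (C4) and (2.1), uniformly in $z$,

$$\mu_z^2=\frac1{\sigma^2}\sum_i(F_{z,1}-F_{z,0})^2(x_i)\le\frac{4+o(1)}{1-\eta}\log n\int_Jg^2.$$

Hence $\mu_z\le c'\sqrt{\log n}$ for some $c'<2\rho=a+b$. Lemma B.2 completes the proof. ∎

The same argument gives the remark on $e_j$ in Section 3. Suppose that $\gamma+\kappa>0$, fix $d\neq0$, and put $e=3\Delta\sigma^2d^{-2}\log(m_n/\alpha_n)$. Take step functions with a jump of size $d$ at either $z-e$ or $z+e$, for each of $m_n$ sites. With $\eta$ small, $\mu_z^2\le7\log(m_n/\alpha_n)$ for large $n$, whereas $(2\rho_1)^2\log n\sim8\log(m_n/\alpha_n)$. So for every estimator and some such function, with probability greater than $\alpha_n$, the error is at least $|d|/2$ at a point whose distance from all jumps is at least $e$.

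## C Proof of Theorem 3.3

Let $\sigma_0^2$ be the error variance. The sum $\sum_i\{f(x_{i+1})-f(x_i)\}^2$ is bounded. The strong law, applied separately to odd and even $i$, therefore gives $\widehat\sigma\to\sigma_0$ almost surely. Eventually, the value of $\sigma$ used by the procedure belongs to a fixed finite set of numbers exceeding $\sigma_0$. It suffices to treat each of them as a fixed input.

Choose $Q\ge1$ bounding $|f''|$. For large $n$, $f$ belongs to $\mathcal F_n$ with $L$ replaced by $Q$ and a suitable $B$. Conditions (C1)–(C3) hold with $\gamma=0$ and $\kappa=2$.

In Appendix A, the true smoothness bound affects only the bias in Lemma A.3 and the constants in remainder terms. That bias is now at most $Q\operatorname{bias}(w)$. So Theorem 3.1 holds for the procedure with $L=1$, after $A$ and $A^*$ are multiplied by $Q$.

All jumps of $f$ are eventually large, with $e_j=O(\log n/n)$, and $\psi_n=O((\log n/n)^{2/5})$. On either side of a jump, $f$ varies by $O(\log n/n)$ over a distance $O(\log n/n)$. Since $\sum\alpha_n<\infty$, parts (ii) and (iii) and the Borel–Cantelli lemma give the result. ∎

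## D Proof of Theorem 4.1

If $g(0)=c>0$, then $G(t)=g(c^{1/\beta}t)/c$ satisfies $G(0)=1$, $[G]=[g]$ and $\int G^2=c^{-2-1/\beta}\int g^2$. Therefore

$$\omega(\mathbb R,\rho)=(\rho^2/V)^{\beta/(2\beta+1)},\qquad\omega([0,\infty),\rho)=(\rho^2/V_+)^{\beta/(2\beta+1)}.$$

Substituting $\rho_1=\delta=0$ into (3.1) and (3.2) gives (4.1). It remains to compare $V$ with $4V_+$. In the definition of $V$ we may take $g$ even, since passing to the even part increases neither $[g]$ nor $\int g^2$.

Suppose first that $\beta\le1$. Every admissible $g$ satisfies $|g(t)|\ge(1-|t|^\beta)_+$, and this lower bound is itself admissible. Hence $V=2V_+$ and $A=A_0$.

Next let $1<\beta\le2$. For even $g$ and $t>0$, we have $2|g'(t)|=|g'(t)-g'(-t)|\le(2t)^{\beta-1}$. Thus $g(t)\ge1-2^{\beta-2}|t|^\beta/\beta$. Integrating the square of the positive part gives

$$V\ge\beta^{1/\beta}\,2^{2/\beta-1}\,\frac{4\beta^2}{(\beta+1)(2\beta+1)}.$$

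The function $(1-t\beta^{-1/\beta})_+^\beta$ is admissible on $[0,\infty)$, so $V_+\le\beta^{1/\beta}/(2\beta+1)$. Consequently

$$\frac V{4V_+}\ge\frac{2^{2/\beta-1}\beta^2}{\beta+1}.$$

The right side equals 1 at $\beta=1$. Its logarithmic derivative is

$$\beta^{-2}\Big\{\frac{\beta(\beta+2)}{\beta+1}-2\log2\Big\},$$

which is positive for $\beta\ge1$ because $3/2>2\log2$. Hence $V>4V_+$.

Finally, let $\beta>2$, and let $g$ be even, admissible and square integrable. It is bounded by Lemma A.1, and $g'(0)=0$. Define

$$G(t)=\int_1^\infty g(ut)\,u^{-2}\,du,\qquad t\ge0.$$

Then $G$ is continuous and $G(0)=1$. Minkowski's inequality gives

$$\int_0^\infty G^2\le\Big(\int_1^\infty u^{-5/2}du\Big)^2\int_0^\infty g^2=\frac29\int_{\mathbb R}g^2.$$

For $t>0$, we have $G(t)=t\int_t^\infty g(v)v^{-2}dv$. Differentiating twice gives

$$G''(t)=-\frac{g'(t)}t=-\int_0^1g''(ut)\,du.$$

So $G$ has $\ell$ continuous derivatives on $[0,\infty)$, and $[G]\le\int_0^1u^{\beta-2}du\le1$. It follows that $V_+\le2V/9$, that is, $V/(4V_+)\ge9/8$. ∎
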